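# A short proof of the convergence rates for the promotion time cure model with spline estimated covariate effects

Claude

*Autonomous unpublished manuscript*

The promotion time cure model describes survival data in which some subjects never fail. Chen and Du estimated its covariate effect by smoothing splines and established convergence rates for this estimate and for that of the baseline distribution. We give a short proof that both rates are $n^{-r/(2(r+1))}$. We assume conditionally independent censoring with sufficient follow-up, a continuous baseline, and a smoothing parameter of order $n^{-r/(r+1)}$. The true effect is assumed to lie in a space with a bounded reproducing kernel, unpenalized constants and eigenvalue exponent $r>1$. One exact likelihood identity and three variance calculations yield both rates together. No entropy bound, preliminary consistency result, or bound on the parameter set or the eigenfunctions is needed.

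**Keywords:** Breslow estimator, Convergence rates, Penalized likelihood, Promotion time cure model, Smoothing splines.

## 1. Introduction

Many lifetime studies include subjects who would never experience the event, however long they were followed. The promotion time cure model [1, 2] accounts for them through the population survival function

$$S_{\rm pop}(t|\mathbf x)=\exp\{-e^{\eta(\mathbf x)}F(t)\},\tag{1}$$

where $\mathbf x$ is a covariate and $F$ is a distribution function. For linear $\eta$, the likelihood theory was developed in [3], and [4] showed that the estimates are the Cox and Breslow estimates up to a rescaling. Chen and Du [5] allowed $\eta$ to be nonparametric. Their Theorem 2.1 gives the optimal spline rate for $\hat\eta$ in $L_2$, along with a uniform rate for $\hat F$. They point out that the step function $\hat F$ requires an analysis separate from that of the spline.

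The closest other results concern the penalized partial likelihood of the Cox model. Spline estimates were studied in [6] and [7]. More recently, [8] obtained exponential tail bounds for general kernels, under a supremum norm condition on a weighted sum of squared eigenfunctions. The partial likelihood determines $\eta$ only up to a constant. A proof for (1) along this route must therefore first establish the Cox rate, and then analyze the Breslow estimate at the estimated function to recover the constant and $F$.

Our proof needs neither step. We compare the estimate with a reference fit built from the Breslow estimate at the *true* function. The difference of the negative log likelihoods is exactly a sum of nonnegative terms minus one linear term. The nonnegative terms control the errors in $\eta$ and $F$ simultaneously, over the whole parameter space. Both rates then follow from a quadratic inequality in one real variable.

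The ingredients have well-known sources. The rescaling of the Breslow estimate [9] is used in [4], and the martingale form of the score in [10]. Variance calculations in an eigenbasis are standard for splines [11, Chapter 9], and our comparison of empirical and population norms is the Hilbert–Schmidt calculation of [12, 13]. Starting from the inequality that defines a penalized estimate is the method of [14]. Global lower bounds of the type $e^s-1-s$ are familiar from [15]. Our contribution is the way these are combined.

Section 2 gives the model in §2.1, the function space in §2.2, the estimate and the reference fit in §2.3, and the theorem in §2.4. Section 3 is a discussion. The complete proof is in Appendix A.

## 2. Methods

### 2.1. Model

Let $(T_i,C_i,\mathbf x_i)$, $i=1,\dots,n$, be independent copies of $(T,C,\mathbf x)$. The failure time $T$ and the censoring time $C$ take values in $[0,\infty]$, and $T=\infty$ means cure. As in [3], we observe $\mathbf x_i$, $t_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i,\ T_i<\infty)$. Write $(\eta_0,F_0)$ for the true parameters and put $\tau=\inf\{t:F_0(t)=1\}\le\infty$. Distribution functions are given the value 1 at $\infty$.

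**C1.** Given $\mathbf x$, the times $T$ and $C$ are independent and $T$ follows (1) with parameters $(\eta_0,F_0)$. The function $F_0$ is continuous, with $F_0(0)=0$.

**C2.** $P(C\ge\tau)>0$. Also, for some $t_*\le\infty$ with $F_0(t_*)>0$, the probability $P(C\ge t_*|\mathbf x)$ is bounded away from zero.

In words, some subjects are followed to the end, and every covariate value receives some follow-up. Both parts of C2 hold if $P(C=\infty|\mathbf x)$ is bounded away from zero.

### 2.2. Smoothing spline estimation

Let $\mathcal H$ be a space of measurable functions of the covariate. Let $J(\cdot,\cdot)$ be a semi-inner product on $\mathcal H$, with roughness penalty $J(h)=J(h,h)$. Put

$$\|h\|^2=E\,h(\mathbf x)^2,\qquad \|h\|_{\mathcal H}^2=\|h\|^2+J(h).$$

**C3.** Under $\|\cdot\|_{\mathcal H}$, the space $\mathcal H$ is a reproducing kernel Hilbert space whose kernel satisfies $R(\mathbf x,\mathbf x)\le\kappa^2$. It contains $\eta_0$ and the constants, and $J(1)=0$.

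**C4.** $\mathcal H$ has an orthonormal basis $e_1,e_2,\dots$ that is also orthogonal for $\|\cdot\|$, with $\mu_\nu=\|e_\nu\|^2\le A\nu^{-r}$ for some $A<\infty$ and $r>1$.

The eigenvalues of $J$ with respect to $\|\cdot\|^2$ are $1/\mu_\nu-1$, so C4 is the usual requirement that they grow at least as fast as $\nu^r$. The reproducing property and Parseval's identity give

$$\|h\|_\infty\le\kappa\|h\|_{\mathcal H},\qquad \sum_\nu e_\nu(\mathbf x)^2\le\kappa^2.\tag{2}$$

**Example 2.1 (Polynomial and Tensor Product Splines)** *Let the covariate have a density on $[0,1]$ bounded away from zero and infinity, so that $\|\cdot\|$ is equivalent to the Lebesgue $L_2$-norm. Let $\eta_0$ belong to the Sobolev space with penalty $J(h)=\int(h^{(m)})^2$. Then C3 and C4 hold with $r=2m$. Under the same kind of assumptions, a tensor product with a categorical variable retains $r=2m$, and a tensor product of several continuous variables admits any $r\in(1,2m)$. See Section 9.1 of [11].* □

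### 2.3. Penalized likelihood estimation

Let $\mathcal F_n$ be the set of distribution functions with a positive jump $F\{t_i\}$ at each observed failure time and no other mass. By C1 these times are almost surely distinct. The estimate $(\hat\eta,\hat F)$ of [5] minimizes ${\rm PL}(\eta,F)=L(\eta,F)+\lambda J(\eta)$ over $\mathcal H\times\mathcal F_n$, where

$$L(\eta,F)=\frac1n\sum_{i=1}^n e^{\eta(\mathbf x_i)}F(t_i)-\frac1n\sum_{i:\,\delta_i=1}\big[\eta(\mathbf x_i)+\log F\{t_i\}\big].\tag{3}$$

Recoding censored times beyond the last failure as $\infty$ does not change (3), as noted in [4]. The cure threshold used in [5] is therefore covered. Put $\varepsilon=n^{-r/(2(r+1))}$.

**C5.** The parameter $\lambda>0$, which may depend on the data, satisfies $\lambda/\varepsilon^2=O_p(1)$ and $\varepsilon^2/\lambda=O_p(1)$.

We now define the reference fit. Write $\theta_i=e^{\eta_0(\mathbf x_i)}$, $Y_i(t)=I(t_i\ge t)$, $N_i(t)=\delta_iI(t_i\le t)$, $N=\sum_iN_i$ and $S=\sum_i\theta_iY_i$. Let

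$$\tilde F(t)=\int_0^t\frac{dN}{S},\qquad a=\tilde F(\infty),\qquad \bar F=\tilde F/a,\qquad \bar\eta=\eta_0+\log a.$$

Here and below, integrals include their upper endpoint. The pair $(\bar\eta,\bar F)$ is defined and belongs to $\mathcal H\times\mathcal F_n$ as soon as one failure is observed. Any minimizer then satisfies

$${\rm PL}(\eta,F)\le{\rm PL}(\bar\eta,\bar F).\tag{4}$$

This is the only property of the estimate that we use.

### 2.4. Asymptotic Properties

**Theorem 2.1** *Under Conditions C1–C5, a minimizer $(\hat\eta,\hat F)$ exists with probability tending to one, and*

$$\|\hat\eta-\eta_0\|=O_p\big(n^{-r/(2(r+1))}\big),\qquad \sup_t|\hat F(t)-F_0(t)|=O_p\big(n^{-r/(2(r+1))}\big).$$

*These bounds hold uniformly over all pairs in $\mathcal H\times\mathcal F_n$ that satisfy (4).*

By the last assertion, the rates also hold for a minimizer over any subset of $\mathcal H$ that contains $\eta_0+c$ for all small $|c|$. An example is $\{\eta:\|\eta\|_\infty\le M\}$ with $M>\|\eta_0\|_\infty$.

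The comparison with Theorem 2.1 of [5] needs a qualification. Its Conditions A1–A6 and its proof appear in a Web Appendix that was not available to us. Conditions C1–C5 are our explicit formulation of the setting, and we have not checked them against that list. The exponents were also illegible in our copy. We took them from the accompanying text, which identifies the rate as the optimal one for splines of order $r/2$ and leaves a $\sqrt n$-rate for $\hat F$ unpursued.

## 3. Discussion

Two features keep the proof short. First, the reference fit makes the term linear in the perturbation of $F$ vanish exactly. No random process indexed by $F$ ever appears, and the fully followed subjects contribute the Kullback–Leibler divergence between $\bar F$ and $F$ directly. Second, the bound $e^s-1-s\ge s^2/(2+|s|)$ holds for all $s$, and the penalty compensates for its denominator. There is thus no need to localize the estimate before finding its rate.

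The theorem concerns the minimizer over $\mathcal H$ and gives bounds in probability. It does not address approximations with a reduced number of knots, whether cross validation satisfies C5, or the $\sqrt n$ refinement for $\hat F$.

## Appendix A. Proof of Theorem 2.1

We use two textbook results.

*Martingale isometry* [16, Chapters 1–2]. Under C1, the processes $M_i(t)=N_i(t)-\int_0^t\theta_iY_i\,dF_0$ are orthogonal square integrable martingales for the filtration generated by the covariates and the observed history. For bounded predictable $H_i$, the martingale $W(t)=\sum_i\int_0^tH_i\,dM_i$ satisfies

$$\tfrac14E\sup_tW(t)^2\le E\,W(\infty)^2=E\int\sum_iH_i^2\theta_iY_i\,dF_0,\tag{5}$$

where the inequality is Doob's.

*Pinsker's inequality* [17, Lemma 2.5]. Distribution functions $G$ and $F$ with $G\ll F$ satisfy $2\sup_t|G(t)-F(t)|^2\le\int\log(dG/dF)\,dG$.

By (2), $\eta_0$ is bounded. Hence the $\theta_i$ are bounded away from zero and infinity, and $P(T=\infty|\mathbf x)$ is bounded away from zero. With $w_i=I(t_i\ge t_*)$, Conditions C1 and C2 then give a constant $c>0$ such that

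$$P(t_i\ge\tau)>0,\qquad E(w_i|\mathbf x_i)\ge c.\tag{6}$$

Define

$$\varphi(s)=e^s-1-s\ge0,\qquad Z(h)=\frac1n\sum_i\{\delta_i-\theta_i\tilde F(t_i)\}h(\mathbf x_i).$$

### A.1. The likelihood identity

**Lemma A.1** *Suppose a failure is observed, and let $(\eta,F)\in\mathcal H\times\mathcal F_n$. Put $g=\eta-\bar\eta$, $g_i=g(\mathbf x_i)$, $u=\log(dF/d\bar F)$ and*

$$B_i=\int_0^{t_i}\varphi(g_i+u)\,d\bar F,\qquad D=-\int u\,d\bar F.$$

*Then*

(i) $L(\eta,F)-L(\bar\eta,\bar F)=\dfrac an\sum_i\theta_iB_i-Z(g)$;

(ii) $D\le B_i$ *whenever* $t_i\ge\tau$;

(iii) $\bar F(t_i)\,g_i^2\le4(2+\|g\|_\infty)(B_i+D)$ *for every* $i$.

*Proof.* (i) From (3),

$$n\{L(\eta,F)-L(\bar\eta,\bar F)\}=\sum_i\theta_i\int_0^{t_i}(e^{g_i+u}-1)\,d\tilde F-\sum_i\delta_ig_i-\int u\,dN.$$

The definition of $Z$ and the relation $dN=S\,d\tilde F$ give

$$\sum_i\delta_ig_i=nZ(g)+\sum_i\theta_i\int_0^{t_i}g_i\,d\tilde F,\qquad \int u\,dN=\sum_i\theta_i\int_0^{t_i}u\,d\tilde F.$$

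Substitute these and use $\tilde F=a\bar F$.

(ii) All failures occur by time $\tau$, and $\int e^u\,d\bar F=1$. So $t_i\ge\tau$ implies $B_i=\varphi(g_i)+D\ge D$.

(iii) Let $\psi(s)=s^2/(2+|s|)$. Then $\psi\le\varphi$. For $s\ge0$ this follows from $\varphi(s)\ge s^2/2$. For $s=-y<0$ it reads $(2+y)e^{-y}-2+y\ge0$, and the left side vanishes at zero and has derivative $1-(1+y)e^{-y}\ge0$.

Further, $\psi(s)$ increases with $|s|$ and $\psi(2s)\le4\psi(s)$. Since $|g_i|\le2\max(|g_i+u|,|u|)$, we get

$$\psi(g_i)\le4\varphi(g_i+u)+4\varphi(u).$$

Integrate over $[0,t_i]$ with respect to $\bar F$, and use $\int\varphi(u)\,d\bar F=D$. □

### A.2. Three variance calculations

Write $U\lesssim V$ if $U\le K_nV$ on an event of probability tending to one, where $K_n=O_p(1)$ and neither $K_n$ nor the event depends on the function $h$ or the pair $(\eta,F)$ involved. Put

$$\|h\|_\varepsilon^2=\|h\|_{\mathcal H}^2+\varepsilon^{-2}\|h\|^2.$$

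**Lemma A.2** *Under C1–C4,*

(a) $|a-1|+\sup_t|\bar F(t)-F_0(t)|\lesssim n^{-1/2}$;

(b) $|Z(h)|\lesssim\varepsilon^2\|h\|_\varepsilon$ *for* $h\in\mathcal H$;

(c) $\|h\|^2\lesssim n^{-1}\sum_iw_ih(\mathbf x_i)^2+\varepsilon^2\|h\|_\varepsilon\|h\|_{\mathcal H}$ *for* $h\in\mathcal H$.

*Proof.* (a) By (6) and the law of large numbers, there is a constant $b>0$ such that $S\ge nb$ on $[0,\tau]$ with probability tending to one. On that event $\tilde F-F_0$ equals the martingale $W$ with $H_i=1/\max(S,nb)$. By (5), $E\sup_tW(t)^2\le4/(nb)$. Thus $\sup_t|\tilde F-F_0|\lesssim n^{-1/2}$. Letting $t\to\infty$ bounds $|a-1|$, so in particular $a>0$ with probability tending to one. Finally, $\sup_t|\bar F-\tilde F|=|a-1|$.

For the other two parts, put $\gamma_\nu=\varepsilon^2/(\varepsilon^2+\mu_\nu)$. If $h=\sum h_\nu e_\nu$, a series that converges uniformly by (2), then $\|h\|_{\mathcal H}^2=\sum h_\nu^2$ and $\|h\|_\varepsilon^2=\sum h_\nu^2/\gamma_\nu$. By C4 and the relation $n^{-1}=\varepsilon^{2+2/r}$,

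$$\frac1n\sum_\nu\gamma_\nu\mu_\nu\le\frac1n\int_0^\infty\min(\varepsilon^2,As^{-r})\,ds=\frac{rA^{1/r}}{r-1}\,\varepsilon^4.\tag{7}$$

(b) Fix $h$. Let $m(t)=\sum_i\theta_iY_i(t)h(\mathbf x_i)/S(t)$ be its weighted mean over the risk set, with $0/0=0$. Since $\sum_i\theta_iY_i\{h(\mathbf x_i)-m\}=0$,

$$nZ(h)=\sum_i\int\{h(\mathbf x_i)-m\}\,dN_i=\sum_i\int\{h(\mathbf x_i)-m\}\,dM_i.$$

Centering at the weighted mean can only reduce the weighted sum of squares in (5). Hence $E\,Z(h)^2\le e^{\|\eta_0\|_\infty}\|h\|^2/n$. Now, for all $h$ simultaneously, the Cauchy–Schwarz inequality gives

$$Z(h)^2\le\|h\|_\varepsilon^2\sum_\nu\gamma_\nu Z(e_\nu)^2.$$

The sum has expectation $O(\varepsilon^4)$ by (7), and Markov's inequality proves (b).

(c) Let $\Delta(f,h)=n^{-1}\sum_iw_if(\mathbf x_i)h(\mathbf x_i)-E\{w_1f(\mathbf x_1)h(\mathbf x_1)\}$. By Cauchy–Schwarz,

$$\Delta(h,h)^2\le\|h\|_\varepsilon^2\,\|h\|_{\mathcal H}^2\sum_{\nu,k}\gamma_\nu\Delta(e_\nu,e_k)^2.$$

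Each $\Delta(e_\nu,e_k)$ is a centered average of independent terms. By (2) and (7), the double sum therefore has expectation at most

$$\frac1n\sum_\nu\gamma_\nu E\Big\{e_\nu(\mathbf x)^2\sum_ke_k(\mathbf x)^2\Big\}\le\frac{\kappa^2}n\sum_\nu\gamma_\nu\mu_\nu=O(\varepsilon^4).$$

So $|\Delta(h,h)|\lesssim\varepsilon^2\|h\|_\varepsilon\|h\|_{\mathcal H}$. Since $E\{w_1h(\mathbf x_1)^2\}\ge c\|h\|^2$ by (6), part (c) follows. □

### A.3. Completion of the proof

Let $(\eta,F)$ satisfy (4). Use the notation of Lemma A.1 and put $v=\|g\|_\varepsilon$. We show that $v\lesssim1$.

Because $J(1)=0$, we have $J(\eta)-J(\bar\eta)=J(g)+2J(\eta_0,g)$. Also $|J(\eta_0,g)|\le J(\eta_0)^{1/2}v$. Hence (4), Lemma A.1(i), Lemma A.2(b) and C5 give

$$\frac an\sum_i\theta_iB_i+\lambda J(g)\le Z(g)-2\lambda J(\eta_0,g)\lesssim\varepsilon^2v.$$

All terms on the left are nonnegative, and $a\to1$ in probability. Therefore

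$$J(g)\lesssim v,\qquad \frac1n\sum_iB_i\lesssim\varepsilon^2v,\qquad D\lesssim\varepsilon^2v.\tag{8}$$

The third bound follows from the second by Lemma A.1(ii), since the proportion of subjects with $t_i\ge\tau$ has a positive limit.

Next, multiply Lemma A.1(iii) by $w_i$ and average over $i$. When $w_i=1$ we have $\bar F(t_i)\ge\bar F(t_*)$, and $\bar F(t_*)\to F_0(t_*)>0$ in probability. With (2) and (8), this yields

$$\frac1n\sum_iw_ig_i^2\lesssim(1+\|g\|_{\mathcal H})\,\varepsilon^2v.$$

By Lemma A.2(c), the same bound holds for $\|g\|^2$. Consequently

$$v^2=J(g)+(1+\varepsilon^{-2})\|g\|^2\lesssim(1+\|g\|_{\mathcal H})\,v,$$

that is, $v\lesssim1+\|g\|_{\mathcal H}$. Squaring, and using (8) and $\|g\|\le\varepsilon v$, we obtain

$$v^2\lesssim1+J(g)+\|g\|^2\lesssim1+v+\varepsilon^2v^2.$$

Let $K_n=O_p(1)$ be the factor implicit in this inequality. With probability tending to one, $K_n\varepsilon^2\le1/2$. Then $v^2\le2K_n(1+v)$, which forces $v\le2K_n+1$. Thus $v\lesssim1$.

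Since $n^{-1/2}\le\varepsilon$, Lemma A.2(a), (8) and Pinsker's inequality now give

$$\|\eta-\eta_0\|\le\varepsilon v+|\log a|\lesssim\varepsilon,\qquad \sup_t|F-F_0|\le\sqrt{D/2}+\sup_t|\bar F-F_0|\lesssim\varepsilon.$$

These are the two rates, uniformly over (4).

It remains to show that a minimizer exists. The set defined by (4) contains $(\bar\eta,\bar F)$, and we have shown that its $\eta$-components are bounded in $\mathcal H$ with probability tending to one. Take a minimizing sequence in this set. Along a subsequence, the vectors of jumps converge and $\eta$ converges weakly, hence pointwise. No jump tends to zero, since (3) would then tend to infinity. So $L$ converges to its value at the limit. As $J$ is weakly lower semicontinuous, the limit is a minimizer. □
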